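# Minty's Theorem for Abstract Monotone Operators with Bounded Domain: A Characterization in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a finite dimensional vector space of abstract linear functions on a set $X$, and suppose that evaluation identifies $X$ with a closed subset of $\mathbb R^n$. We determine when Minty's theorem holds on $X$, in the sense that every maximal abstract monotone operator with bounded domain has a unique maximal monotone extension to $\mathbb R^n$. First, we express this property as a surjectivity condition and as a Fitzpatrick inequality. Then we prove that it holds if and only if $X$ has dimension at most two or contains the Radon point of each of its circuits. Finally, we show that the Radon condition is equivalent to the additivity of support sets and to the sum theorem for operators with bounded domain, both under the usual relative interior condition. Thus additivity is necessary and sufficient for Minty's theorem from dimension three on, and it is not needed in dimension two.

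**Key words:** Abstract monotonicity, Abstract convexity, Minty's theorem, Constraint qualification, Fitzpatrick function, Radon partition, Expansive motion.

**AMS Mathematics Subject Classification:** 47H05, 47H04, 52A01, 52A35, 52C25.

## 1 Introduction

Abstract convexity replaces the linear functionals of convex analysis by a family $L$ of functions on a set $X$ (see [18]). Monotonicity makes sense in this setting, and a basic question is which theorems on maximal monotone operators survive. The central one is Minty's surjectivity theorem [11].

Abstract versions of that theorem were obtained by Eberhard and Mohebi [4] and by Mohebi, Martínez-Legaz and Rocco [12]; see also [3] for abstract subdifferentials. The criteria of [12] require an addition on $X$ and a constraint qualification from [6], the additivity of support sets, imposed on suitable functions on $X\times L$. For a set $X$ without addition, [12, Theorem 3.1] gives surjectivity for extensions of the operators to a larger set, provided that certain Fenchel functionals exist. These results do not say for which pairs $(X,L)$ Minty's theorem is true, or whether an additivity condition is needed at all.

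We answer both questions when $L$ is a finite dimensional vector space, $X$ is closed in its natural embedding into $\mathbb R^n$, and the operators have bounded domain. This covers all operators when $X$ is a compact space and the functions in $L$ are continuous. As in [12], an extension of the operator has to be allowed. For instance, on $X=\{0,1\}$ the operator with $A(0)=(-\infty,0]$ and $A(1)=[0,+\infty)$ is maximal, but the range of $A+\mathrm{Id}$ omits $(0,1)$. We use an explicit extension, which lies in every maximal monotone extension of $A$. It satisfies Minty's condition exactly when $A$ has only one maximal monotone extension to $\mathbb R^n$.

Our main result is that **this happens for every maximal abstract monotone operator with bounded domain if and only if $\dim X\le 2$ or $X$ is Radon stable.** Radon stability means that $X$ contains the Radon point of each of its minimal affinely dependent subsets. We also prove that it is equivalent to the additivity of support sets on $X$ and to the sum theorem for operators with bounded domain, both under the usual relative interior condition. So the three properties coincide from dimension three on. In the plane, Minty's theorem for bounded domains holds on every closed set, although the other two properties can fail.

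For convex $X$ the positive result is classical (see [2]). Operators with a unique maximal extension were studied in [8, 10, 14]. Finite Radon stable sets were described by Kallay, and they are the finite sets with a unique triangulation using all their points (see [13]). Our proofs use Krauss's representation of monotone operators by saddle functions [7]. In the plane they also use the rigidity of convex polygons under expansive motions, an idea from [1] and [17, Lemma 3.2].

Section 2 contains definitions and known facts. In section 3, we give equivalent forms of Minty's theorem. In section 4, we prove it for Radon stable sets and for planar sets, and in section 5 we show that it fails on all other closed sets. The characterizations and some examples are collected in section 6.

## 2 Preliminaries

Let $L$ be a vector space of real functions on a set $X$, with basis $l_1,\dots,l_n$, which contains no nonzero constant. A subset of $X\times L$ is $L$-monotone if $l(x)-l(x')-l'(x)+l'(x')\ge0$ for any two of its elements $(x,l)$ and $(x',l')$. This depends on $x$ only through $(l_1(x),\dots,l_n(x))$. We therefore identify $X$ with its image in $\mathbb R^n$, whose affine hull is $\mathbb R^n$, and we identify $L$ with $\mathbb R^n$.

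From now on, **$X$ is a non-empty closed subset of $\mathbb R^n$ and $L=\mathbb R^n$.** We write $\dim X$ for the dimension of the affine hull of $X$, and we allow $\dim X<n$.

Operators are identified with their graphs. Put $q(x,y):=\langle x,y\rangle$. Two points $w,w'\in\mathbb R^n\times\mathbb R^n$ are *related* if $q(w-w')\ge0$, and a point is related to a set if it is related to all its elements. An operator is *$X$-maximal* if it is maximal among the monotone subsets of $X\times\mathbb R^n$. This is maximal $L$-monotonicity in the sense of [12]. The term *maximal monotone* is reserved for $X=\mathbb R^n$. The Fitzpatrick function [5] of $A$ is the convex function
$$\varphi_A(w):=q(w)-\inf_{a\in A}q(w-a),\qquad w\in\mathbb R^n\times\mathbb R^n.$$
For every convex combination $\bar w=\sum_i\lambda_iw_i$ and every $z$, one has
$$\sum_i\lambda_i\,q(w_i-z)=q(\bar w-z)+\tfrac12\sum_{i,j}\lambda_i\lambda_j\,q(w_i-w_j).\tag{2.1}$$

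**Definition 2.1.** A finite set $T\subset\mathbb R^n\times\mathbb R^n$ is *rigid* if $q(w-w')=0$ for all $w,w'\in T$. For a monotone operator $A$, we denote by $A^\sharp$ the union of the convex hulls of the rigid subsets of $A$.

**Lemma 2.1.** *Let $A$ be monotone. Every point related to $A$ is related to $A^\sharp$, and $A^\sharp$ is monotone. If $A$ is $X$-maximal, then $A^\sharp\cap(X\times\mathbb R^n)=A$.*

*Proof:* The first assertion follows from (2.1). Applied to the points of $A$, it shows that every point of $A^\sharp$ is related to $A$. This gives the other two assertions. ■

**Lemma 2.2.** *Let $M$ be a monotone operator on $\mathbb R^n$.*

(i) [11] *$M$ is maximal monotone if and only if $\mathcal R(M+\mathrm{Id})=\mathbb R^n$.*

(ii) [5], [16, Theorem 12.41] *If $M$ is maximal monotone, then $\varphi_M\ge q$ and $\operatorname{ri}\operatorname{conv}\operatorname{dom}M\subseteq\operatorname{dom}M$.*

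(iii) [16, Corollary 12.44] *The sum of two maximal monotone operators is maximal monotone if the relative interiors of their domains meet.*

(iv) [9, Theorem 2.1] *$M$ is maximal monotone if and only if the graphs satisfy $G(M)+G(-B)=\mathbb R^n\times\mathbb R^n$ for every maximal monotone $B$ with $\varphi_B$ finite-valued.*

Let $H_L$ be the set of restrictions to $X$ of affine functions. The support set of $f:X\to(-\infty,+\infty]$ is $\operatorname{supp}(f,H_L):=\{h\in H_L:h\le f\}$, and $f$ is *$H_L$-convex* if it is the supremum of this set. The mapping $\operatorname{supp}(\cdot,H_L)$ is *additive in $f$ and $g$* if $\operatorname{supp}(f+g,H_L)=\operatorname{supp}(f,H_L)+\operatorname{supp}(g,H_L)$.

A *circuit* is a minimal affinely dependent set $Z$. It has a unique partition into two parts $Z^+,Z^-$ and unique weights $\omega(x)>0$, of total mass $1$ on each part, such that
$$\sum_{x\in Z^+}\omega(x)x=\sum_{x\in Z^-}\omega(x)x .$$
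This point is the *Radon point* of $Z$. It is the only point of $\operatorname{conv}Z^+\cap\operatorname{conv}Z^-$. We will use the following standard fact.

(C) If $\mu\ne\mu'$ are finitely supported probability measures with the same barycenter, then there is a circuit with $Z^+\subseteq\{\mu>\mu'\}$ and $Z^-\subseteq\{\mu<\mu'\}$.

Indeed, it suffices to take a nonzero affine dependence of minimal support among those whose signs conform to $\mu-\mu'$.

**Definition 2.2** (see [13] for finite sets). The set $X$ is *Radon stable* if it contains the Radon point of every circuit $Z\subseteq X$.

Examples are closed convex sets, closed subsets of a line, the vertex set of a simplex, the set $\{0,\pm e_1,\dots,\pm e_n\}$, and the union of two skew lines. Radon stability is preserved by intersection with a closed convex set.

## 3 Equivalent Forms of Minty's Theorem

We begin with a reduction and a compactness lemma.

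**Remark 3.1.** Let $A$ be $X$-maximal with bounded domain. By maximality,
$$(x,y)\in A,\quad \langle v,x'-x\rangle\le0\ \ \forall x'\in\operatorname{dom}A\quad\Longrightarrow\quad(x,y+v)\in A.\tag{3.1}$$
After a translation, the affine hull $E$ of $\operatorname{dom}A$ is a linear subspace. Then (3.1) gives $A=A_0+(\{0\}\times E^\perp)$, where $A_0:=A\cap(E\times E)$, and $\varphi_A=+\infty$ outside $E\times\mathbb R^n$. Hence each assertion of Theorem 3.1 below holds for $A$ if and only if it holds for $A_0$ in $E$. Moreover, $A_0$ is maximal on the intersection of $X\cap E$ with a large closed ball. So we may assume that

$$X\text{ is compact and }\operatorname{conv}\operatorname{dom}A\text{ has non-empty interior.}\tag{3.2}$$

This reduction preserves Radon stability and does not increase $\dim X$.

**Lemma 3.1.** *Let $A$ be $X$-maximal, assume (3.2), and let $(a_k)$ be a dense sequence in $A$. For each $k$, let $\lambda^k\in\mathbb R^N$ be a probability vector and let $w_1^k,\dots,w_N^k\in X\times\mathbb R^n$ form, together with $a_1,\dots,a_k$, a monotone set. If*
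$$\sum_i\lambda_i^kw_i^k\to w\qquad\text{and}\qquad\sum_{i,j}\lambda_i^k\lambda_j^k\,q(w_i^k-w_j^k)\to0,$$
*then $w\in A^\sharp$.*

*Proof:* Choose $m$ such that the convex hull of the first components of $a_1,\dots,a_m$ contains a closed ball, with center $x_0$ and radius $r>0$. Since $X$ is bounded, there is a constant $C$ such that every $(x,y)\in X\times\mathbb R^n$ related to $a_1,\dots,a_m$ satisfies $\langle x-x',y\rangle\ge-C$ for all $x'$ in this ball. That is,
$$r|y|\le\langle x-x_0,y\rangle+C.$$
Write $w_i^k=(x_i^k,y_i^k)$. By (2.1) with $z=(x_0,0)$, the sums $\sum_i\lambda_i^k|y_i^k|$ are bounded. Passing to a subsequence, we have $\lambda_i^k\to\lambda_i$, $x_i^k\to x_i\in X$ and $\lambda_i^ky_i^k\to v_i$.

The points $(x_j,v_j/\lambda_j)$ with $\lambda_j>0$ are related to $A$, so they belong to $A$. They form a rigid set, because every term $\lambda_i^k\lambda_j^kq(w_i^k-w_j^k)$ tends to $0$.

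Now let $\lambda_i=0<\lambda_j$. The same limit gives $\langle x_i-x_j,v_i\rangle=0$. Letting $k\to\infty$ in $\lambda_i^kq(w_i^k-a_s)\ge0$ and using density, we get $\langle x_i-x',v_i\rangle\ge0$ for all $x'\in\operatorname{dom}A$. Hence $v:=\sum_{\lambda_i=0}v_i$ satisfies $\langle v,x'-x_j\rangle\le0$ on $\operatorname{dom}A$. By (3.1), the points $(x_j,v_j/\lambda_j+v)$ with $\lambda_j>0$ form a rigid subset of $A$. Their barycenter for the weights $\lambda_j$ is $w$. ■

In the next proof, the implication (3) $\Rightarrow$ (4) is close to an argument of [8], and the use of Fenchel duality follows [19].

**Theorem 3.1.** *Let $A$ be $X$-maximal with bounded domain. Then the following assertions are equivalent:*

(1) $\mathcal R(A^\sharp+\mathrm{Id})=\mathbb R^n$.

(2) *$A^\sharp$ is maximal monotone.*

(3) *$A$ has exactly one maximal monotone extension.*

(4) *$\varphi_A\ge q$ on $\mathbb R^n\times\mathbb R^n$.*

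*Proof:* Assume (3.2). Lemma 2.2(i) gives (1) $\Leftrightarrow$ (2), and Lemma 2.1 gives (2) $\Rightarrow$ (3). We take conjugates with respect to the nondegenerate bilinear form $[w,w']:=q(w+w')-q(w)-q(w')$. Let $\sigma$ be the convex hull of the function equal to $q$ on $A$ and to $+\infty$ elsewhere. Then $\sigma\ge q$ by (2.1), and $\sigma^*=\varphi_A$.

(3) $\Rightarrow$ (4). Every point related to $A$ lies in some maximal monotone extension, so the unique extension is $M=\{\varphi_A\le q\}$. Suppose that $\varphi_A(z)<q(z)$. After a translation, $z=0$. If $w\in\operatorname{dom}\varphi_A$, convexity gives $tw\in M$ for all small $t>0$. Hence the linear span of $\operatorname{dom}\varphi_A$ is monotone. By maximality, $M=\operatorname{dom}\varphi_A$ is a linear subspace, and its dimension is $n$ by Lemma 2.2(i).

Let $M'$ be its orthogonal complement for $[\cdot,\cdot]$. The function $\varphi_A^*=\operatorname{cl}\sigma$ is invariant under translations by $M'$, and its domain is a non-empty subset of $M$. So $M'\subseteq M$, and $M'=M$ by dimension. Then $q=0$ on $A$ and $\varphi_A(0)=0$, a contradiction.

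(4) $\Rightarrow$ (1). Fix $p\in\mathbb R^n$ and put
$$\gamma(x,y):=\tfrac12|x+y-p|^2-\langle x,y\rangle=\tfrac12|x-p|^2+\tfrac12|y-p|^2-\tfrac12|p|^2 .$$
Then $\gamma^*(-w)=\gamma(w)$, and Fenchel duality yields $\inf(\sigma+\gamma)=-\inf(\varphi_A+\gamma)\le0$. By Carathéodory's theorem and (2.1), there are convex combinations $(x^k,y^k)=\sum_i\lambda_i^kw_i^k$ of $2n+2$ points of $A$ such that
$$\sum_{i,j}\lambda_i^k\lambda_j^kq(w_i^k-w_j^k)+|x^k+y^k-p|^2\to0 .$$
The sequence $(x^k)$ is bounded, so Lemma 3.1 applies to a subsequence. It gives $(x,y)\in A^\sharp$ with $x+y=p$. ■

**Definition 3.1.** The set $X$ has the *Minty property* if the assertions of Theorem 3.1 hold for every $X$-maximal operator with bounded domain.

**Remark 3.2.** The extension used in [12, section 3], with $U=\mathbb R^n$, is $\tilde A=\{h^*=q\}$, where $h$ is the restriction of $\varphi_A$ to $X\times\mathbb R^n$. Since $\varphi_A\le h^*\le\sigma$, it coincides with $A^\sharp$ whenever the assertions of Theorem 3.1 hold.

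## 4 Two Surjectivity Results

In this section, we prove the Minty property for Radon stable sets and for planar sets. We may assume (3.2). By Lemma 3.1, applied with $F=\{a_1,\dots,a_k\}$ below, and by Carathéodory's theorem, it is enough to prove the following finite statement.

(E) If $F\subset X\times\mathbb R^n$ is finite and monotone, $Q:=\operatorname{conv}\operatorname{dom}F$ has non-empty interior and $p\in\mathbb R^n$, then there is a rigid set $T\subset X\times\mathbb R^n$ such that $F\cup T$ is monotone and $x+y=p$ for some $(x,y)\in\operatorname{conv}T$.

For a measure $\pi$, we write $\pi(f):=\int f\,d\pi$. The next lemma is an analogue of the uniqueness of representing measures on a Choquet simplex.

**Lemma 4.1.** *Let $X$ be Radon stable and $x\in\operatorname{conv}X$. Among the finitely supported probability measures $\pi$ on $X$ with barycenter $x$, there is one, $\mu_x$, which minimizes $\pi(f)$ simultaneously for all proper lower semicontinuous convex functions $f$ on $\mathbb R^n$. If $x\in X$, then $\mu_x=\delta_x$.*

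*Proof:* Call a probability measure on $X$ *reduced* if its support $Y$ is affinely independent and $X\cap\operatorname{conv}Y=Y$. Suppose that two distinct reduced measures have the same barycenter. The circuit given by (C) has its Radon point in $X$, hence in both supports. Affine independence then forces $|Z^+|=|Z^-|=1$, which is impossible. So there is at most one reduced measure $\mu_x$ with barycenter $x$.

Let $\pi$ be as in the statement, let $f$ be finite and convex, and let $\varepsilon>0$. Minimize the integral of $f+\varepsilon|\cdot|^2$ over the probability measures with barycenter $x$ on the compact set $X\cap\operatorname{conv}\operatorname{supp}\pi$. By Carathéodory's theorem there is a finitely supported minimizer. Take one, $\mu$, with minimal support $Y$. Then $Y$ is affinely independent, since otherwise we could remove an atom by moving along an affine dependence.

If some $x'\in X\setminus Y$ were the barycenter of a probability measure $\rho$ on $Y$, then, by strict convexity, $\mu+s(\delta_{x'}-\rho)$ would be better than $\mu$ for small $s>0$. So $\mu$ is reduced, that is, $\mu=\mu_x$. Letting $\varepsilon\to0$ gives $\mu_x(f)\le\pi(f)$. A general $f$ is an increasing limit of finite convex functions. ■

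It follows that $x\mapsto\mu_x(f)$ is the convex hull of $f|_X$. In particular it is convex, and it is lower semicontinuous when $X$ is compact and $f|_X$ is finite and continuous.

**Theorem 4.1.** *Every Radon stable closed set has the Minty property.*

*Proof:* We prove (E). Replacing $X$ by $X\cap Q$, we may assume that $\operatorname{conv}X=Q$. Write $F=\{(\xi_s,\eta_s)\}$ and define, for $x\in Q$ and $x'\in\mathbb R^n$,
$$K(x,x'):=\max\Big\{\sum_s\lambda_s\langle\eta_s,x'-\xi_s\rangle:\ \lambda_s\ge0,\ \sum_s\lambda_s=1,\ \sum_s\lambda_s\xi_s=x\Big\}.\tag{4.1}$$
This function is polyhedral concave in $x$ and polyhedral convex in $x'$. Monotonicity gives $K(x,x')+K(x',x)\le0$ on $Q\times Q$. Therefore
$$S(x,x'):=\tfrac12\big(K(x,x')-K(x',x)\big)$$
is skew-symmetric on $Q\times Q$, is convex and continuous in $x'$, and satisfies
$$S(\xi_s,x')\ge K(\xi_s,x')\ge\langle\eta_s,x'-\xi_s\rangle.\tag{4.2}$$

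For $a\in X$, put $h_a(x'):=\mu_{x'}(S(a,\cdot))$ on $Q$ and $h_a:=+\infty$ elsewhere. Each $h_a$ is lower semicontinuous and convex, and it equals $S(a,\cdot)$ on $X$. The function
$$\Phi(x,x'):=\sum_{a}\mu_x(\{a\})\,h_a(x')+\tfrac12|x'-p|^2-\tfrac12|x-p|^2$$
is lower semicontinuous and convex in $x'$. It is also skew-symmetric on $Q\times Q$, since its first term is $(\mu_x\otimes\mu_{x'})(S)$. By the minimax theorem [20], there is $x\in Q$ such that $\Phi(x,x')\ge0=\Phi(x,x)$ for all $x'\in Q$.

Write $\mu_x=\sum_i\lambda_i\delta_{x_i}$ with $\lambda_i>0$. The functions $h_{x_i}$ have the same domain, so the sum rule [15, Theorem 23.8] gives
$$p-x=\sum_i\lambda_iy_i,\qquad y_i\in\partial h_{x_i}(x).$$
Since $h_{x_i}(x)=\sum_j\lambda_jh_{x_i}(x_j)$, the subgradient inequality for $y_i$ is an equality at every $x_j$. As $h_{x_i}(x_i)=0$, we obtain
$$\langle y_i,x'-x_i\rangle\le S(x_i,x')\qquad\forall x'\in X,$$
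with equality at every $x_j$. By skew-symmetry, $T:=\{(x_i,y_i)\}$ is rigid. Taking $x'=\xi_s$ and using (4.2), we see that $F\cup T$ is monotone. ■

In the plane, no condition on the closed set is needed.

**Theorem 4.2.** *Every closed set $X$ with $\dim X\le2$ has the Minty property.*

*Proof:* By Remark 3.1 and Theorem 4.1, it suffices to prove (E) for $n=2$. Let $D:=\operatorname{dom}F$ and let $B\supseteq F$ be $D$-maximal. If we show that $\varphi_B\ge q$, then Theorem 3.1 provides the required set $T\subseteq B$.

By maximality, for $x\in D$,
$$B(x)=\Big\{y:\ \langle x'-x,y\rangle\le\inf_{y'\in B(x')}\langle x'-x,y'\rangle\quad\forall x'\in D\setminus\{x\}\Big\}.\tag{4.3}$$
So $B(x)$ is a non-empty polyhedron whose recession cone is the normal cone $N_Q(x)$, and the infima in (4.3) are attained. It follows that $\varphi_B$ is finite and continuous on $Q\times\mathbb R^2$ and equals $+\infty$ elsewhere.

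Suppose that $\varphi_B(z)<q(z)$. By continuity, we may assume that the first component of $z$ is interior to $Q$ and lies on no line through two points of $D$. After a translation, $z=0$. Then $q>0$ on $B$, and (2.1) gives
$$q>0\quad\text{on }B^\sharp.\tag{4.4}$$

*Step 1: a plane graph.* Call $[x,x']$ a *bar* if $x\ne x'$ and $B$ contains a rigid pair $(x,y),(x',y')$. Let $u$ be the unit vector from $x$ to $x'$, and put $c:=\langle u,y\rangle=\langle u,y'\rangle$. For every $\xi\in[x,x']$, some $\eta\in B^\sharp(\xi)$ satisfies $\langle u,\eta\rangle=c$. By monotonicity, every $\eta\in B^\sharp(\xi)$ satisfies $\langle u,\eta\rangle\le c$ if $\xi\ne x'$, and $\langle u,\eta\rangle\ge c$ if $\xi\ne x$.

Let $\Gamma$ be the plane graph whose vertices are the points of $D$ and the intersection points of non-parallel bars, and whose edges are the pieces into which these points cut the bars. By the preceding paragraph, each oriented edge $e$, with unit direction $u_e$, has a number $c_e$ such that $\langle u_e,\eta\rangle=c_e$ whenever $\eta\in B^\sharp(\xi)$ and $\xi$ is interior to a bar containing $e$. Reversing $e$ changes the signs of $u_e$ and $c_e$. At the initial vertex $\xi$ of $e$,
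$$\max_{\eta\in B^\sharp(\xi)}\langle u_e,\eta\rangle=c_e.\tag{4.5}$$

*Step 2: the vertices.* We claim that the following hold at every vertex $\xi$.

(a) The directions of the edges leaving $\xi$ generate the tangent cone of $Q$ at $\xi$.

(b) If $e,e'$ leave $\xi$ and bound an angle smaller than $\pi$ containing no other edge, then some $\eta\in B^\sharp(\xi)$ satisfies $\langle u_e,\eta\rangle=c_e$ and $\langle u_{e'},\eta\rangle=c_{e'}$.

If $\xi\notin D$, then $\xi$ is interior to every bar through it, and two of these bars are not parallel. Both claims follow.

Let $\xi\in D$, so that $B^\sharp(\xi)=B(\xi)$. An inequality in (4.3) which is active somewhere on $B(\xi)$ comes from a bar $[\xi,x']$. The remaining inequalities can be deleted without changing the polyhedron. Hence
$$B(\xi)=\{\eta:\langle u_e,\eta\rangle\le c_e\text{ for all edges }e\text{ leaving }\xi\}.$$
Comparing recession cones gives (a). For (b), let $\eta$ solve the two equations, and let $e''$ be any other edge leaving $\xi$. Then $u_{e''}=\alpha u_e+\beta u_{e'}$ with a negative coefficient, say $\beta<0$. Let $\eta_0$ attain the maximum in (4.5) for $e$. Then
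$$\langle u_{e''},\eta\rangle=\alpha c_e+\beta c_{e'}\le\langle u_{e''},\eta_0\rangle\le c_{e''}.$$
Thus $\eta\in B(\xi)$.

*Step 3: the face containing the origin.* By (a), bars leave each point of $D\cap\partial Q$ along $\partial Q$ in both directions, so $\Gamma$ covers $\partial Q$. Also by (a), every angle inside $Q$ between consecutive edges is smaller than $\pi$. Therefore the face of $\Gamma$ containing $0$ is a convex polygon whose sides are single edges. Let $\xi_1,\dots,\xi_m$ be its vertices in counterclockwise order, with indices taken modulo $m$. By (b), there are $\eta_i\in B^\sharp(\xi_i)$ such that
$$\langle\xi_{i+1}-\xi_i,\eta_{i+1}-\eta_i\rangle=0\qquad\forall i .$$
Put $d_i:=\det(\xi_i,\xi_{i+1})>0$ and
$$v_i:=\frac{\xi_i-\xi_{i-1}}{d_{i-1}}-\frac{\xi_{i+1}-\xi_i}{d_i}.$$
Since $\det(\xi_i,v_i)=0$, we have $v_i=\kappa_i\xi_i$. Taking the determinant with $\xi_{i+1}-\xi_i$ gives
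$$\kappa_i=\frac{\det(\xi_i-\xi_{i-1},\,\xi_{i+1}-\xi_i)}{d_{i-1}d_i}>0 .$$
(These are the Wachspress weights [21].) Summation by parts yields
$$\sum_i\kappa_i\langle\xi_i,\eta_i\rangle=\sum_i\frac{\langle\xi_{i+1}-\xi_i,\eta_{i+1}-\eta_i\rangle}{d_i}=0,$$
which contradicts (4.4). ■

## 5 Failure of Minty's Theorem on All Other Closed Sets

In this section we use homogeneous coordinates. Put
$$\hat X:=\{t(x,1):t\ge0,\ x\in X\}\subset\mathbb R^{n+1}.$$
A *configuration* is a family $e_1,\dots,e_N$ of nonzero vectors of $\hat X$ whose linear relations are exactly the multiples of one relation
$$\sum_{i\in I}e_i=\sum_{j\in J}e_j,$$
where $I$ and $J$ are disjoint and $|I|,|J|\ge2$. Note that $N\le n+2$. For $\nu\in\mathbb R^N_+$, define
$$e(\nu):=\sum_i\nu_ie_i,\qquad|\nu|:=\sum_i\nu_i,\qquad\psi(\nu):=\min_{i\in I}\nu_i+\min_{j\in J}\nu_j .$$
We call $\nu$ *admissible* if $e(\nu)\in\hat X$. The configuration is *$\theta$-empty* if $\psi(\nu)\le\theta|\nu|$ for all admissible $\nu$. Put $\theta_0:=(10(n+2))^{-2}$.

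The first lemma says that, under the Minty property, $X$ must come close to the middle of an edge of an almost empty configuration.

**Lemma 5.1.** *Suppose that $X$ has the Minty property. Let $u,p_1,\dots,p_k,r_1,\dots,r_m$, with $k,m\ge2$, be a $\theta_0$-empty configuration with relation*
$$\kappa u+p_1+\dots+p_k=r_1+\dots+r_m,\qquad\kappa\in\{0,1\}.$$
*Then there is an admissible $\nu\ne0$ in which the coefficients of $u$ and $r_1$ are both at least $|\nu|/3$.*

*Proof:* Call $(e,l)$ a *lift* of $w=(x,y)$ if, for some $t>0$, $e=t(x,1)$ and $l$ is the linear form $(x',t')\mapsto t\langle y,x'-t'x\rangle$. Every pair $(e,l)$ with $e\in\hat X\setminus\{0\}$ and $l(e)=0$ is a lift of a point of $X\times\mathbb R^n$. For lifts of $w$ and $w'$,
$$l(e')+l'(e)=-tt'\,q(w-w').\tag{5.1}$$

Write $e(\nu)=hu+\sum_ia_ip_i+\sum_jb_jr_j$. A linear expression in $\nu=(h,a,b)$ which vanishes at $(\kappa;1,\dots,1;-1,\dots,-1)$ defines a linear form on the span of the configuration. We extend such forms to $\mathbb R^{n+1}$ arbitrarily. Attach the following forms to the vectors of the configuration:

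- to $u$, the forms $-a_1-b_j$ for $1\le j\le m$;
- to $r_1$, the forms $a_1-a_i$ for $1\le i\le k$, and also $a_1-h$ if $\kappa=1$;
- to $p_1$, the form $h-b_1-(1+\kappa)a_2$;
- to every other vector, the zero form.

Each form vanishes at its own vector. The only positive values on the configuration are the value $1$ of forms of $r_1$ at $p_1$, and the value $1$ of the form of $p_1$ at $u$. These are cancelled in (5.1), because the form of $p_1$ equals $-1$ at $r_1$ and all forms of $u$ equal $-1$ at $p_1$. So these pairs are lifts of a finite monotone set $F\subset X\times\mathbb R^n$.

Let $Q:=\operatorname{conv}\operatorname{dom}F$, and let $A$ be an $X$-maximal extension of the monotone set $\{(x,y+v):(x,y)\in F,\ v\in N_Q(x)\}$. No point with first component outside $Q$ is related to this set, as one sees by taking a large separating normal $v$. Hence $\operatorname{conv}\operatorname{dom}A=Q$.

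Let $(e,l)$ be a lift of a point of $A$, and write $e=e(\nu)$ with $\nu$ admissible. By (5.1),
$$l(u)\le a_1+\min_jb_j,\qquad l(r_1)\le-a_1+\psi(\nu)-\min_jb_j\le0,\qquad l(p_1)\le b_1-h+(1+\kappa)a_2,$$
and $l\le0$ at the other vectors of the configuration. In particular, $l(u+r_1)\le\psi(\nu)$. Put
$$r:=\sum_jr_j=\kappa u+\sum_ip_i,\qquad\rho(\nu):=\sum_ia_i+\sum_{j\ge2}b_j .$$
The first expression for $r$ gives $l(r)\le0$. The second gives
$$l(r)\le\kappa(a_1+b_2)+b_1-h+(1+\kappa)a_2\le b_1-h+2\rho(\nu).$$
Thus, with $\varepsilon:=\sqrt{\theta_0}$ and $e_*:=u+r_1+\varepsilon r$,
$$l(e_*)\le\varepsilon^2|\nu|+2\varepsilon\rho(\nu)-\varepsilon(h-b_1)^+ .\tag{5.2}$$

The vector $e_*$ is a combination of all the vectors of the configuration with positive coefficients. So it is a positive multiple of $(x_*,1)$ with $x_*\in\operatorname{ri}Q$. By the Minty property and Lemma 2.2(ii), $x_*\in\operatorname{dom}A^\sharp$. Hence some rigid subset of $A$ has lifts $(e(\nu^s),l^s)$, with nonzero admissible $\nu^s$, such that $\sum_se(\nu^s)=e_*$. Rigidity and (5.1) give $\sum_sl^s(e_*)=0$.

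Put $\bar\nu:=\sum_s\nu^s$. Since $e(\bar\nu)=e_*$, there is $\tau\in[0,\varepsilon]$ such that
$$\bar\nu=(1+\kappa\tau;\ \tau,\dots,\tau;\ 1+\varepsilon-\tau,\ \varepsilon-\tau,\dots,\varepsilon-\tau).$$
With $N=k+m+1\ge5$, we have $\rho(\bar\nu)\le N\varepsilon\le\frac1{10}$ and $|\bar\nu|\le2+N\varepsilon\le\frac{21}{10}$. Summing (5.2) over $s$ gives
$$\sum_s(h^s-b_1^s)^+\le\varepsilon|\bar\nu|+2\rho(\bar\nu)\le3N\varepsilon\le\tfrac3{10}.$$
Since $\sum_sh^s\ge1$, we conclude that
$$\sum_s\min(h^s,b_1^s)\ge\tfrac7{10}\ge\tfrac13\sum_s|\nu^s|.$$
So one of the $\nu^s$ has the required property. ■

A closed set which is not Radon stable need not contain a circuit $Z$ with $X\cap\operatorname{conv}Z=Z$; two disjoint balls are an example. The next lemma provides a substitute.

**Lemma 5.2.** *Suppose that $X$ is not Radon stable, and let $\theta>0$. Then there are a $\theta$-empty configuration with $I\cup J=\{1,\dots,N\}$ and indices $i_0\in I$, $j_0\in J$ such that $\min(\nu_{i_0},\nu_{j_0})\le\theta|\nu|$ for all admissible $\nu$.*

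*Proof:* Let $Z_0\subseteq X$ be a circuit with Radon point $x_0\notin X$. We work in the affine hull of $Z_0$. Put $Y:=X\cap\operatorname{conv}Z_0$, $\Delta:=\operatorname{diam}Y$ and $d_\pm:=\operatorname{dist}(\cdot,\operatorname{conv}Z_0^\pm)$. The function $d_++d_-$ is positive on the compact set $Y$. Choose $R$ such that $R(d_++d_-)>2\Delta^2$ on $Y$, and define
$$f_t:=|\cdot-x_0|^2+R\big((1-t)d_++td_-\big),\qquad0\le t\le1 .$$
Consider the problem of minimizing $\pi(f_t)$ over the probability measures $\pi$ on $Y$ with barycenter $x_0$. The weights on $Z_0^\pm$ show that the minimum is at most $\Delta^2$ for $t=0$ and for $t=1$. By the choice of $R$, these two problems have no common minimizer.

Since $x_0$ is interior to $\operatorname{conv}Y$, the convex hull of $f_t|_Y$ has a supporting affine function $\ell_t$ at $x_0$. Then $g_t:=f_t-\ell_t\ge0$ on $Y$, and every minimizer is carried by $C_t:=\{x\in Y:g_t(x)=0\}$. The function $g_t-|\cdot|^2$ is convex. Hence, by Jensen's inequality, every probability measure $\pi$ on $Y$ whose barycenter lies in $X$ satisfies
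$$\tfrac12\iint|x-x'|^2\,d\pi(x)\,d\pi(x')\le\pi(g_t).\tag{5.3}$$
In particular, such a measure is a Dirac measure if it is carried by $C_t$.

It follows that a circuit $Z$ with $Z^+\subseteq C_t$ and $Z^-\subseteq C_{t'}$ has $|Z^+|,|Z^-|\ge2$. The vectors $\omega(x)(x,1)$, $x\in Z$, then form a configuration. For $\nu\ne0$, let $T(\nu)$ be the last coordinate of $e(\nu)$, so that $T(\nu)\le|\nu|$. The vector $\nu$ is admissible exactly when the probability measure $\pi_\nu(\{x\}):=\nu_x\omega(x)/T(\nu)$ has its barycenter in $X$.

*Case 1: some $C_t$ is affinely dependent.* Take a circuit $Z\subseteq C_t$. Every admissible $\nu$ has at most one nonzero entry, and the lemma follows.

*Case 2: every $C_t$ is affinely independent.* Then the minimizer $\pi_t$ is unique, and by compactness it depends weakly continuously on $t$. Since $\pi_0\ne\pi_1$, there are uncountably many distinct $\pi_t$. For some $m$ and $c>0$, uncountably many of them have exactly $m$ atoms, at mutual distances at least $3c$.

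Record for each of these the parameter $t$, the slope of $\ell_t$ and the list of atoms. An uncountable subset of a Euclidean space contains distinct points arbitrarily close to each other. So, given $\varepsilon\in(0,c/2)$, we find $\pi_t\ne\pi_{t'}$, with atoms $x_1,\dots,x_m$ and $x_1',\dots,x_m'$, such that
$$s_i:=|x_i-x_i'|\le\varepsilon\quad\forall i,\qquad g_t-g_{t'}\text{ is }\varepsilon\text{-Lipschitz}.$$
The *clusters* $P_i:=\{x_i,x_i'\}$ are at mutual distances at least $2c$. We have $g_t(x_i)=0$ and
$$g_t(x_i')\le(g_t-g_{t'})(x_i')-(g_t-g_{t'})(x_i)\le\varepsilon s_i .$$
Let $\pi$ be a probability measure on $\bigcup_iP_i$ with barycenter in $X$, and let $P_i$ be a cluster of largest mass. By (5.3),
$$2c^2(1-\pi(P_i))\le2c^2\sum_j\pi(P_j)(1-\pi(P_j))\le\varepsilon s_i+\varepsilon^2(1-\pi(P_i)).$$
Therefore
$$1-\pi(P_i)\le\varepsilon s_i/c^2.\tag{5.4}$$

By (C), there is a circuit $Z$ with $Z^+\subseteq\{x_1,\dots,x_m\}$ and $Z^-\subseteq\{x_1',\dots,x_m'\}$. Let $N:=|Z|$, let $\zeta$ be its Radon point, and let $\omega_i$ be the largest weight of a point of $Z\setminus P_i$. Then
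$$s_i\le|x_i-\zeta|+|x_i'-\zeta|\le\Delta\sum_{x\in Z\setminus P_i}\omega(x)\le N\Delta\,\omega_i .$$
Put $\delta:=\varepsilon(n+2)\Delta/c^2$. By (5.4), for every admissible $\nu\ne0$ there is an index $i$ such that
$$\nu_x\,\omega(x)\le\delta\,\omega_i\,T(\nu)\qquad\forall x\in Z\setminus P_i.\tag{5.5}$$

In particular, some entry of $\nu$ is at most $\delta T(\nu)$. Adding to $\nu$ a suitable multiple of the relation makes all its entries at least $\psi(\nu)/2$, without changing $e(\nu)$ or $T(\nu)$. Applying (5.5) to this new vector gives $\psi(\nu)\le2\delta|\nu|$.

It remains to choose $i_0$ and $j_0$. Take a heaviest point of $Z^+$ and a heaviest point of $Z^-$. Both have weight at least $1/N$. If they lie in different clusters, keep them. If they lie in one cluster, take a heaviest point of $Z$ outside that cluster, and substitute it for the chosen point in the same part of $Z$. In either case, for every $i$, one of the two chosen points lies outside $P_i$ and has weight at least $\omega_i/N$. By (5.5), the smaller of their two coefficients is at most $N\delta|\nu|$. The lemma follows by taking $\varepsilon$ small. ■

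**Theorem 5.1.** *If $\dim X\ge3$ and $X$ has the Minty property, then $X$ is Radon stable.*

*Proof:* Suppose not, and apply Lemma 5.2 with $\theta:=\theta_0/2$. If $N\ge5$, we may assume that $|I|\ge3$. Then Lemma 5.1, with $u=e_{i_0}$, $r_1=e_{j_0}$ and $\kappa=1$, contradicts the choice of $i_0$ and $j_0$.

So $N=4$. The configuration $p_1,p_2,r_1,r_2$ lies over the vertices of a quadrilateral $Q$ in a plane $P$. Choose $\bar x\in X\setminus P$ and put
$$W:=\big(X\cap\operatorname{conv}(Q\cup\{\bar x\})\big)\setminus P.$$
Take $x_k\in W$ such that $\operatorname{dist}(x_k,P)$ tends to its infimum over $W$ and $x_k\to x^*\in X$.

Suppose first that $x^*\notin P$. Then $X\cap\operatorname{conv}(Q\cup\{x^*\})\subseteq Q\cup\{x^*\}$. Add $u:=(x^*,1)$ to the configuration, with $\kappa=0$. Every admissible vector $(h,\nu)$ of the enlarged configuration has $h=0$ or $\nu=0$. So this configuration is $\theta$-empty and violates Lemma 5.1.

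Suppose now that $x^*\in P$, so that $x^*\in X\cap Q$. Write $t(x^*,1)=e(\nu^*)$, with $t>0$, $\nu^*\in\mathbb R^4_+$ and $|\nu^*|=1$. After relabelling, the coefficient of $r_2$ in $\nu^*$ is at least $1/4$. Add $u_k:=t(x_k,1)$ to the configuration, with $\kappa=0$.

Let $(h,\nu)$ be a limit, along a subsequence, of vectors of sum $1$ which are admissible for these enlarged configurations. Since $X$ is closed, $\nu+h\nu^*$ is admissible for the planar configuration, and its sum is $1$. Thus
$$\psi(\nu)\le\psi(\nu+h\nu^*)\le\theta.\tag{5.6}$$
By compactness, the enlarged configurations are therefore $\theta_0$-empty for large $k$. Lemma 5.1 now gives such a limit $(h,\nu)$ in which $h$ and the coefficient of $r_1$ are at least $1/3$. In $\nu+h\nu^*$, the coefficients of $r_1$ and $r_2$ are then at least $1/12$. This contradicts (5.6). ■

The following is the simplest instance of the construction.

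**Example 5.1.** Let $X$ be the vertex set of the pyramid with base $\{0,1\}^2\times\{0\}$ and apex $(0,0,1)$. Define a monotone operator by
$$F(0,0,1)=\{(0,1,1),(-1,0,0)\},\qquad F(0,0,0)=\{0,(1,-1,0)\},$$
$$F(1,0,0)=\{(1,0,2)\},\qquad F(0,1,0)=F(1,1,0)=\{0\}.$$
Put $x_*:=(\frac14,\frac14,\frac14)$. Every $(x,y)\in X\times\mathbb R^3$ related to $F$ satisfies $\langle x-x_*,y\rangle\ge0$ on the base and $\langle x-x_*,y\rangle\ge\frac14$ at the apex. Hence every $X$-maximal extension $A$ of $F$ satisfies $\varphi_A(z)\le q(z)-\frac1{16}$ at $z=(x_*,(0,0,\frac14))$.

## 6 Necessary and Sufficient Conditions

Theorems 4.1, 4.2 and 5.1 together give the main result.

**Theorem 6.1.** *For a non-empty closed set $X\subseteq\mathbb R^n$, the following assertions are equivalent:*

(1) *$X$ has the Minty property, that is, every $X$-maximal operator with bounded domain has a unique maximal monotone extension to $\mathbb R^n$.*

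(2) *$\dim X\le2$, or $X$ is Radon stable.*

We deduce a criterion for maximality of the type of [12, Theorem 5.2], with no additivity hypothesis on the operator.

**Corollary 6.1.** *Suppose that $\dim X\le2$ or that $X$ is Radon stable. Let $A\subseteq X\times\mathbb R^n$ be monotone with bounded domain. Then the following assertions are equivalent:*

(1) *$A$ is $X$-maximal.*

(2) *$A=A^\sharp\cap(X\times\mathbb R^n)$ and $\mathcal R(A^\sharp+\mathrm{Id})=\mathbb R^n$.*

(3) *$A=A^\sharp\cap(X\times\mathbb R^n)$ and $G(A^\sharp)+G(-B)=\mathbb R^n\times\mathbb R^n$ for every maximal monotone $B$ with $\varphi_B$ finite-valued.*

*On every other closed set, some operator with bounded domain satisfies (1) but neither (2) nor (3).*

*Proof:* By Lemma 2.2(i) and (iv), both (2) and (3) say that $A^\sharp$ is maximal monotone with trace $A$ on $X$. This implies (1) by Lemma 2.1. The rest follows from Lemma 2.1 and Theorems 3.1 and 6.1. ■

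Next, we compare the Minty property with additivity and with the sum theorem.

**Theorem 6.2.** *For a non-empty closed set $X\subseteq\mathbb R^n$, the following assertions are equivalent:*

(1) *$X$ is Radon stable.*

(2) *$\operatorname{supp}(\cdot,H_L)$ is additive in any two $H_L$-convex functions $f,g$ such that $\operatorname{ri}\operatorname{conv}\operatorname{dom}f$ meets $\operatorname{ri}\operatorname{conv}\operatorname{dom}g$.*

(3) *$A+B$ is $X$-maximal for any two $X$-maximal operators $A,B$ with bounded domains such that $\operatorname{ri}\operatorname{conv}\operatorname{dom}A$ meets $\operatorname{ri}\operatorname{conv}\operatorname{dom}B$.*

*If $\dim X\ne2$, they are also equivalent to the Minty property.*

*Proof:* (1) $\Rightarrow$ (2). The functions $f,g$ are restrictions of proper lower semicontinuous convex functions on $\mathbb R^n$. By Lemma 4.1, their convex hulls are $\bar f(x)=\mu_x(f)$ and $\bar g(x)=\mu_x(g)$, with domains $\operatorname{conv}\operatorname{dom}f$ and $\operatorname{conv}\operatorname{dom}g$. If $h$ is affine and $h\le f+g$ on $X$, then $h\le\bar f+\bar g$. Fenchel's theorem [15, Theorem 31.1] gives an affine $h_1$ with $h-\bar g\le h_1\le\bar f$. So $h=h_1+(h-h_1)$ is the required decomposition. The opposite inclusion is obvious.

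(1) $\Rightarrow$ (3). By Theorem 4.1 and Lemma 2.2, $A^\sharp+B^\sharp$ is maximal monotone. By Lemma 2.1, its trace on $X$ is $A+B$. So it suffices to show that a point $(x_0,y_0)$ related to $A+B$ is related to $A^\sharp+B^\sharp$.

Let $y\in A^\sharp(x)$ and $y'\in B^\sharp(x)$, and write $\mu_x=\sum_{i\ge1}\lambda_i\delta_{x_i}$ with $\lambda_i>0$. Write $(x,y)$ as a convex combination $\sum_s\alpha_s(\xi_s,\eta_s)$ of a rigid set $F\subseteq A$. Define $K$ by (4.1), with the value $-\infty$ when its first argument lies outside $\operatorname{conv}\operatorname{dom}F$. Lemma 4.1, applied to $-K(\cdot,x_0)$, and (2.1) give
$$\sum_i\lambda_iK(x_i,x_0)\ge\sum_s\alpha_s\langle\eta_s,x_0-\xi_s\rangle=\langle y,x_0-x\rangle .$$
Again by (2.1), $K(x_i,x_0)=\langle y_i,x_0-x_i\rangle$ for some $(x_i,y_i)\in\operatorname{conv}F$. This point belongs to $A$ by Lemma 2.1. In the same way we obtain $y_i'\in B(x_i)$, over the same points $x_i$. Therefore
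$$\langle y+y',x_0-x\rangle\le\sum_i\lambda_i\langle y_i+y_i',x_0-x_i\rangle\le\sum_i\lambda_i\langle y_0,x_0-x_i\rangle=\langle y_0,x_0-x\rangle .$$

Each of (2) and (3) implies (1). Suppose that a circuit $Z\subseteq X$ has Radon point $\zeta\notin X$. Put $Y:=X\cap\operatorname{conv}Z$. Let $f_\pm$ equal $\operatorname{dist}(\cdot,\operatorname{conv}Z^\pm)$ on $Y$ and $+\infty$ on $X\setminus Y$. These functions are $H_L$-convex, and $f_++f_-$ attains a positive minimum $c$ at some $x^*\in Y$. Any affine minorants $h_\pm$ of $f_\pm$ satisfy $h_\pm(\zeta)\le0$. So they cannot add up to $c$ on $X$, and (2) fails.

Let $A_\pm$ be the abstract subdifferentials
$$A_\pm(x):=\{y:f_\pm(x')\ge f_\pm(x)+\langle y,x'-x\rangle\ \ \forall x'\in X\},\qquad x\in Y.$$
Both have domain $Y$. The point $(x^*,0)$ is related to $A_++A_-$. It does not belong to this sum, since that would give affine minorants adding up to $c$.

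It remains to check that $A_\pm$ is $X$-maximal. The convex hull $\bar f_\pm$ is proper and lower semicontinuous, and it equals $f_\pm$ on $X$. Let $y\in\partial\bar f_\pm(x)$, and write $(x,\bar f_\pm(x))$ as a convex combination, with positive weights, of points $(x_i,f_\pm(x_i))$ with $x_i\in Y$. Then the points $(x_i,y)$ form a rigid subset of $A_\pm$. Hence $A_\pm^\sharp$ contains the maximal monotone operator $\partial\bar f_\pm$, whose trace on $X$ is $A_\pm$. By Lemma 2.1, $A_\pm$ is $X$-maximal, and so (3) fails.

The last assertion follows from Theorem 6.1, because closed subsets of a line are Radon stable. ■

**Example 6.1.** Each of the following has the Minty property if and only if $n\le2$:

- the lattice $\mathbb Z^n$;
- the set $\{0,1\}^n$;
- the unit sphere of $\mathbb R^n$;
- the interval $[0,1]$, with $L$ spanned by $s,s^2,\dots,s^n$.

Indeed, none of them is Radon stable for $n\ge2$. The first two omit the center of a unit square. The last two are affinely dependent and consist of extreme points of their convex hulls. For $n=2$, all four have the Minty property, although assertions (2) and (3) of Theorem 6.2 fail.

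**Example 6.2.** Boundedness of the domain cannot be omitted in the planar theorem. Let $X$ be the parabola $x(s)=(s,s^2)$, $s\in\mathbb R$. Put $y(s):=(4s^3,-3s^2)$, $v(s):=(2s,-1)$ and
$$A:=\{(x(s),y(s)+\lambda v(s)):s\in\mathbb R,\ \lambda\ge0\}.$$
On the difference of two points of $A$, the value of $q$ is $(s-s')^4+(\lambda+\lambda')(s-s')^2$. So $A$ is monotone. If $(x(s),y(s)+u)$ is related to $A$, then $\langle x(s)-x(s'),u\rangle\ge-(s-s')^4$ for all $s'$. Letting $s'\to s$ gives $u=\lambda v(s)$ with $\lambda\ge0$. So $A$ is $X$-maximal. However, for $z=((0,1),(0,1))$ and $a\in A$,
$$q(a-z)=(s^2+1)^2+\lambda(s^2+1)\ge1 .$$
Thus $\varphi_A(z)<q(z)$. We do not know whether boundedness can be omitted for Radon stable sets.

**Remark 6.1.** The necessity part of Theorem 6.1 holds for a closed subset $X$ of any real Banach space $E$, with $L=E^*$. Suppose that $X$ is neither contained in a plane nor Radon stable. Choose a finite dimensional subspace $E_0$ such that $X\cap E_0$ has the same two properties. By Theorem 5.1, some $(X\cap E_0)$-maximal operator $A_0$ has more than one maximal monotone extension in $E_0$. By the Hahn–Banach theorem, $\{(x,x^*):(x,x^*|_{E_0})\in A_0\}$ is $X$-maximal and has more than one maximal monotone extension in $E$.
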